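# Jointly convex generalized Nash equilibrium problems with contractive best responses: polynomial for one variable per player, PPAD-hard for two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study jointly convex generalized Nash equilibrium problems (GNEPs) in which each cost is strictly convex in the player's own variables and the unconstrained best response is a contraction of modulus $\gamma<1$ in the block maximum norm. If every player has one variable, we show that a solution over an arbitrary closed convex set can be approximated at the rate $\gamma$ of the Banach iteration. No monotonicity, potential or constraint qualification is needed. For fixed $\gamma$, the method runs in polynomial time on rational polyhedra and on sets given by a separation oracle and an interior ball. For the same games, approximating a normalized Nash equilibrium is PPAD-hard for every $\gamma>0$. With two variables per player and convex quadratic constraints, it is PPAD-hard for every $\gamma>0$ to approximate any solution to high accuracy. Both hardness results come with unconditional query lower bounds. For linear constraints and costs that are smooth and strongly convex in the own variables, linear convergence is recovered in any dimension below a coupling threshold determined by the individual players.

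**Keywords** Generalized Nash equilibrium problem · Jointly convex · Normalized Nash equilibrium · Contraction · Linear convergence · PPAD

## 1 Introduction

We consider a game with $N$ players. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ and pays $\theta_\nu(x)$, where $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects all decisions. The players share a set $X\subseteq\mathbb R^n$, which leaves player $\nu$ the strategies
$$X_\nu(x^{-\nu}):=\{v\in\mathbb R^{n_\nu}\mid (v,x^{-\nu})\in X\}.$$
A point $x\in X$ is a *solution* of this jointly convex generalized Nash equilibrium problem (GNEP) if every $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $X_\nu(x^{-\nu})$. We write $\|x\|_{\max}:=\max_\nu\|x^\nu\|$ and work under the following hypotheses.

**Assumption 1.1**

(a) The set $X$ is nonempty, closed and convex.

(b) Each $\theta_\nu$ is continuous, and $\theta_\nu(\cdot,x^{-\nu})$ is strictly convex and has a minimizer $T_\nu(x)$ over $\mathbb R^{n_\nu}$.

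(c) For some $\gamma\in(0,1)$, the mapping $T=(T_1,\dots,T_N)$ satisfies $\|T(x)-T(z)\|_{\max}\le\gamma\|x-z\|_{\max}$ for all $x,z\in\mathbb R^n$.

For $n_\nu=1$ and $C^2$ costs that are strongly convex in $x_\nu$, part (c) follows from the classical diagonal dominance condition
$$\sum_{\nu'\ne\nu}\Big|\frac{\partial^2\theta_\nu}{\partial x_\nu\partial x_{\nu'}}\Big|\le\gamma\,\frac{\partial^2\theta_\nu}{\partial x_\nu^2}.$$
It holds in Examples 5.1–5.4 of [7], in the second one after rescaling a variable. The simplest instances are the *distance games*, where $\theta_\nu(x)=\frac12\|x^\nu-T_\nu(x)\|^2$ and $T_\nu$ does not depend on $x^\nu$.

If $X$ is a Cartesian product, iterated best responses solve a distance game of any dimension at the rate $\gamma$. Conditions of this kind are the usual alternative to monotonicity for standard Nash games, see [16, 20]. We ask what remains of this theory under shared constraints.

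The most common approach to a GNEP is to compute a normalized equilibrium in the sense of Rosen [18]. For differentiable costs and weights $\omega_\nu>0$, a point $x\in X$ is *$\omega$-normalized* if
$$\sum_{\nu=1}^N\omega_\nu\nabla_{x^\nu}\theta_\nu(x)^T(z^\nu-x^\nu)\ge0\quad\text{for all }z\in X,\tag{1}$$
and *normalized* if this holds with equal weights. Such points are solutions, and they can be approximated efficiently when (1) is monotone. Under Assumption 1.1, however, there may be no weights for which it is. Take the distance game with $n_\nu=1$, $T_\nu(x)=\gamma\max_{\nu'\neq\nu}x_{\nu'}$ and $N>1+4/\gamma^2$. Monotonicity fails between the origin and the point at which a player of least weight chooses $1$ and all others choose $\gamma/2$.

Methods that can reach other solutions also need additional structure. Examples are a potential [9], regularity conditions on the KKT system [6], or strong monotonicity with linear equality constraints [21]. On the negative side, PPAD-hardness is known for nonconvex min-max problems with jointly convex constraints [3, 5], and for bilinear ones whose constraints are not shared [3]. These results do not address Assumption 1.1.

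Our starting point is the work of Dreves and Kanzow [7]. Following [13], they describe the entire solution set as the set of fixed points in $X$ of the mapping
$$y_\alpha^\nu(x):=\arg\min_{v\in X_\nu(x^{-\nu})}\Big[\theta_\nu(v,x^{-\nu})+\frac\alpha2\|v-x^\nu\|^2\Big],\qquad\nu=1,\dots,N.$$
In our setting $\alpha=0$ is allowed as well. They show that $y_\alpha$ can be discontinuous, and they leave open when minimizing the associated merit functions produces a solution. Their reason for admitting all solutions is that the normalized one may be of little economic interest. We show that there is also a computational reason, and we determine where it ends.

- If $n_\nu=1$ for all $\nu$, a solution can be approximated at the rate $\gamma$ for every $X$, with one evaluation of $T$ per iteration. For fixed $\gamma$ and the usual descriptions of $X$, this takes polynomial time (Sect. 2).
- For linear constraints and smooth, strongly convex player problems, the method extends to any dimension if the coupling is below a threshold that does not deteriorate with $N$ (Sect. 3).
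- For $n_\nu=1$, linear constraints and every $\gamma>0$, approximating a normalized equilibrium is PPAD-hard and requires $2^{\Omega(N)}$ evaluations of $T$ (Sect. 4).
- For $n_\nu=2$, convex quadratic constraints and every $\gamma>0$, approximating any solution to high accuracy is PPAD-hard and requires $2^{\Omega(N^{1/5})}$ evaluations of $T$ (Sect. 5).

Section 6 contains some final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $P_C[\cdot]$ the Euclidean projection onto a closed convex set $C$. The support of a vector $u$ is $\operatorname{supp}u$, and $\max u$, $\min u$ are its largest and smallest entries. If $n_\nu=1$, we write $x_\nu$ for $x^\nu$.

## 2 One variable per player

Since $y_0$ need not be continuous, we iterate on sets instead of points. The following notion, which makes sense in any dimension, is a non-Cartesian version of the sets closed under rational behavior from [2].

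**Definition 2.1** A nonempty, compact and convex set $K\subseteq X$ is *invariant* if $(y_0^\nu(x),x^{-\nu})\in K$ for all $x\in K$ and all $\nu$.

**Lemma 2.2** *Let $K_0\supseteq K_1\supseteq\cdots$ be invariant sets whose diameters tend to zero. Then their only common point $x^*$ is a solution.*

*Proof* For each $\nu$, the point $(y_0^\nu(x^*),x^{*,-\nu})$ belongs to every $K_k$ and therefore equals $x^*$. □

For the rest of this section, let Assumption 1.1 hold with $n_\nu=1$ for all $\nu$. The unconstrained minimizer of the function defining $y^\nu_\alpha(x)$ lies between $x_\nu$ and $T_\nu(x)$. For $x\in X$, we obtain $y_\alpha^\nu(x)$ by projecting it onto an interval that contains $x_\nu$. Hence
$$y_\alpha^\nu(x)\text{ lies between }x_\nu\text{ and }T_\nu(x)\qquad(x\in X,\ \alpha\ge0).\tag{2}$$
Fix $x^0\in X$ and $r_0>0$ with $(1-\gamma)r_0\ge\|T(x^0)-x^0\|_\infty$. Then $T$ maps the cube
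$$D:=\{x\mid\|x-x^0\|_\infty\le r_0\}$$
into itself, so $X\cap D$ is invariant by (2).

The next lemma shrinks an invariant set. Without shared constraints, it amounts to the elimination of dominated strategies, cf. [16].

**Lemma 2.3** *Let $K$ be invariant, fix $\nu$, and put $[a,b]:=\{x_\nu\mid x\in K\}$. If a closed interval $J$ contains $P_{[a,b]}[T_\nu(x)]$ for all $x\in K$, then $K':=\{x\in K\mid x_\nu\in J\}$ is invariant.*

*Proof* The set $K'$ is nonempty because $J$ meets $[a,b]$. Let $x\in K'$. The best response of a player other than $\nu$ stays in $K$ and does not change $x_\nu$.

For player $\nu$, the invariance of $K$ gives $y_0^\nu(x)\in[a,b]$. The nondecreasing function $P_{[a,b]}$ therefore fixes both $x_\nu$ and $y_0^\nu(x)$. Applying it to (2), we find that $y_0^\nu(x)$ lies between $x_\nu$ and $P_{[a,b]}[T_\nu(x)]$. Both of these numbers belong to $J$. □

The parameter $\xi$ in the following method allows for inexact computations.

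**Algorithm 2.4**

(S.0) Choose $\xi\ge0$ with $q:=\gamma+2\xi<1$. Set $K:=X\cap D$, $c^0:=x^0$ and $k:=0$.

(S.1) Compute $t$ with $\|t-T(c^k)\|_\infty\le\xi r_k$, and set $r_{k+1}:=qr_k$.

(S.2) For $\nu=1,\dots,N$ in turn, let $[a,b]:=\{x_\nu\mid x\in K\}$, compute $c_\nu^{k+1}$ with $|c_\nu^{k+1}-P_{[a,b]}[t_\nu]|\le\xi r_k$, and replace $K$ by $\{x\in K\mid |x_\nu-c_\nu^{k+1}|\le r_{k+1}\}$.

(S.3) Increase $k$ by one and go to (S.1).

The set $K$ is always the intersection of $X$ with a box. An iteration needs one evaluation of $T$ and $2N$ minimizations of a linear function over such a set.

**Theorem 2.5** *Suppose that Assumption 1.1 holds with $n_\nu=1$ for all $\nu$. Then Algorithm 2.4 is well defined, and there is a solution $x^*$ such that*
$$\|c^k-x^*\|_\infty\le q^kr_0\quad\text{for all }k.$$
*For exact computations, $q=\gamma$. Moreover, every invariant set contains a solution.*

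*Proof* Let $K_k$ be the set $K$ at the start of iteration $k$. We claim that $K_k$ is invariant and that $\|x-c^k\|_\infty\le r_k$ on $K_k$. This is true for $k=0$. If it is true for $k$, then at each stage of (S.2) every $x\in K\subseteq K_k$ satisfies
$$|P_{[a,b]}[T_\nu(x)]-c_\nu^{k+1}|\le|T_\nu(x)-t_\nu|+\xi r_k\le(\gamma+2\xi)r_k=r_{k+1}.$$
By Lemma 2.3, each of the $N$ cuts preserves invariance, which proves the claim for $k+1$. Lemma 2.2 now yields $x^*$.

The argument applies to any invariant starting set, with any cube of center $c^0$ and radius $r_0$ that contains it. This gives the last statement. □

**Corollary 2.6** *In the setting of Theorem 2.5, let rational $\gamma$ and $x^0\in X$ be given, and suppose that $T$ can be evaluated to any given number of digits in polynomial time. Let $X$ be either a rational polyhedron, or a set with a polynomial-time separation oracle that contains a ball of given rational radius around $x^0$. Then a point within distance $\varepsilon$ of an exact solution can be computed in time polynomial in the input length, $\log(1/\varepsilon)$ and $1/(1-\gamma)$.*

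*Proof* Take $\xi:=(1-\gamma)/4$, so that $q=(1+\gamma)/2$. For $\varepsilon<r_0$, it suffices to perform $\lceil 2\log(r_0/\varepsilon)/(1-\gamma)\rceil$ iterations. By rounding, $t$ and $c^k$ can be kept at polynomial encoding length. It remains to compute $a$ and $b$ up to $\xi r_k/2$. For a polyhedron this is linear programming.

In the second case, choose $\hat x\in K$ with $\hat x_\nu=P_{[a,b]}[t_\nu]$. Since $b-a\le2r_k$ and $\xi+\frac14\le q$, the cut retains the set $\hat x+\frac18(K-\hat x)$. Thus each cut reduces the radius of a largest inscribed ball by a factor of at most $8$. The ellipsoid method [12] therefore solves all subproblems to the required accuracy in polynomial time. □

The dependence on $1/(1-\gamma)$ is not caused by the constraints. To see this, we reduce the GNEP to unconstrained Nash games. A *subgame* is obtained by fixing the variables outside a set $U$ of players at values taken from a point of $D$. Its best response mapping $T_U$ is a $\gamma$-contraction of the corresponding section of $D$.

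**Theorem 2.7** *Suppose that Assumption 1.1 holds with $n_\nu=1$ for all $\nu$, and let $\varepsilon\ge0$. A point within $\|\cdot\|_\infty$-distance $\varepsilon$ of a solution can be found by solving at most $N$ convex programs and computing, in at most $N$ subgames, a point $c$ with $\|T_U(c)-c\|_\infty\le(1-\gamma)\varepsilon$.*

*Proof* We maintain an invariant set $K$ on which all variables outside $U$ are constant. Initially $K=X\cap D$ and $U=\{1,\dots,N\}$. Compute $c$ for the corresponding subgame and put
$$r:=\max\Big\{\varepsilon,\ \min_{x\in K}\|x_U-c\|_\infty\Big\},\qquad K':=\{x\in K\mid\|x_U-c\|_\infty\le r\}.$$
On $K'$ we have $\|T_U(x_U)-c\|_\infty\le\gamma r+(1-\gamma)\varepsilon\le r$. Hence $K'$ is invariant by (2), and it contains a solution by Theorem 2.5. If $r=\varepsilon$, we return $c$ together with the fixed variables.

Otherwise $\|x_U-c\|_\infty=r$ on all of $K'$. If each $\nu\in U$ admitted a point of $K'$ with $|x_\nu-c_\nu|<r$, the average of these points would contradict this equation. So $|x_\nu-c_\nu|=r$ on $K'$ for some $\nu\in U$, and $x_\nu$ is constant there by convexity. We continue with $K'$ and $U\setminus\{\nu\}$. If no player is left, $K'$ is a single point, which is a solution. □

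For $\varepsilon=0$, this gives an exact solution from at most $N$ standard Nash equilibria. Chen, Li and Yannakakis [4] find a point with residual at most $\eta$ for a maximum norm contraction of $[0,1]^p$ using $O(p^2\log(1/\eta))$ evaluations. For $0<\varepsilon<r_0$, the GNEP can thus be solved to accuracy $\varepsilon$ with
$$O\Big(N^3\log\frac{2r_0}{(1-\gamma)\varepsilon}\Big)$$
evaluations of $T$.

Property (2) also gives global convergence of the fixed point iteration for $y_\alpha$, although without a rate.

**Theorem 2.8** *Suppose that Assumption 1.1 holds with $n_\nu=1$ for all $\nu$. Let $\alpha\ge0$, and let $\{x^k\}\subseteq X$ satisfy*
$$x_\nu^{k+1}=x_\nu^k+t_{k\nu}\big(y_\alpha^\nu(x^k)-x_\nu^k\big),\qquad t_{k\nu}\in[0,1].$$
*Then $\{x^k\}$ converges. Its limit $x^*$ is a solution if $\sum_kt_{k\nu}=\infty$ for all $\nu$ and $y_\alpha$ is continuous at $x^*$ relative to $X$.*

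*Proof* By (2), the sequence stays in $D$. Let $c_\nu$ be the midpoint of $[\liminf_k x_\nu^k,\limsup_k x_\nu^k]$, and let $r$ be the largest radius of these intervals. Suppose that $r>0$, and let $\nu$ attain it.

Fix $\gamma'\in(\gamma,1)$. For large $k$ we have $|T_\nu(x^k)-T_\nu(c)|\le\gamma'r$. By (2), the two sequences
$$\max\{0,\ \pm(x_\nu^k-T_\nu(c))-\gamma'r\}$$
are eventually nonincreasing. If one of them has a positive limit, then $\{x_\nu^k\}$ converges. Otherwise all its accumulation points lie in an interval of radius $\gamma'r$. Both cases contradict the choice of $\nu$, so $r=0$.

If $y_\alpha^\nu(x^*)\ne x_\nu^*$, continuity shows that $y_\alpha^\nu(x^k)-x_\nu^k$ eventually has a fixed sign and is bounded away from zero. Then $\sum_kt_{k\nu}=\infty$ contradicts convergence. □

The iterates remain in $X$ whenever $\sum_\nu t_{k\nu}\le1$, which includes the Gauss-Seidel method. For $\alpha>0$, continuity holds under the Slater condition of [7, Corollary 3.6]. It also holds for polyhedral $X$ by [7, Theorem 3.3].

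## 3 Several variables per player and linear constraints

Here we extend the method to players of any dimension. There is no analogue of (2), and we replace it by a convex function that cannot increase under a best response.

**Assumption 3.1**

(a) $X=\{x\mid A_1x^1+\dots+A_Nx^N\le b\}$ is nonempty.

(b) Each $\theta_\nu(\cdot,x^{-\nu})$ is strongly convex with modulus $\mu$ and has an $L$-Lipschitz gradient. We put $\kappa:=L/\mu$.

(c) $\|\nabla_{x^\nu}\theta_\nu(v,x^{-\nu})-\nabla_{x^\nu}\theta_\nu(v,z^{-\nu})\|\le\gamma\mu\|x-z\|_{\max}$ for all $\nu,v,x,z$.

For a distance game we have $\mu=L=1$, and (c) coincides with Assumption 1.1(c).

For a finite nonempty set $G\subseteq\mathbb R^p$ of unit vectors, let $\mathcal E(G)$ consist of the subspaces spanned by subsets of $G$, including $\{0\}$. Define
$$\sigma(G):=\min\{\operatorname{dist}(g,E)\mid g\in G,\ E\in\mathcal E(G),\ g\notin E\}\in(0,1].$$
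The next construction is related to the invariant sets of Dupuis and Ishii [8] and to the boundedness of products of projections onto finitely many affine subspaces [15].

**Lemma 3.2** *Let $f:\mathbb R^p\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\delta\ge0$. Put $\sigma:=\sigma(G)$, $\rho_0:=0$, $\rho_j:=(\sqrt{5\kappa}/\sigma)^{j-1}$ for $j\ge1$, and*
$$\tilde f(v):=\max_{E\in\mathcal E(G)}\Big[\min_{e\in E}f(v+e)+\frac{\rho_{\dim E}^2\,\delta^2}{2\mu}\Big].\tag{3}$$
*Then:*

(a) *$\tilde f$ is convex, and $f\le\tilde f\le f+\rho_p^2\delta^2/(2\mu)$.*

(b) *At each $v$, the function $\tilde f$ has a subgradient $s$ such that $g^Ts\ge0$ for all $g\in G$ with $g^T\nabla f(v)\ge-\delta$.*

*Proof* Partial minimization preserves convexity, and the term for $E=\{0\}$ equals $f$. This gives (a).

For (b), choose a subspace $E$ of largest dimension $j$ among those attaining the maximum in (3). Let $\hat v$ minimize $f$ over $v+E$, and put $s:=\nabla f(\hat v)\in E^\perp$. For all $v'$ and all $e\in E$ we have $f(v'+e)\ge f(\hat v)+s^T(v'-v)$. Hence $s$ is a subgradient of $\tilde f$ at $v$.

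Comparing the terms for $E$ and $\{0\}$ yields $f(v)-f(\hat v)\le\rho_j^2\delta^2/(2\mu)$. By [17, Theorem 2.1.5] and $s^T(v-\hat v)=0$,
$$\|\nabla f(v)-s\|^2\le2L\big(f(v)-f(\hat v)-s^T(v-\hat v)\big)\le\kappa\rho_j^2\delta^2.$$
Suppose that some $g\in G$ satisfies $g^T\nabla f(v)\ge-\delta$ and $g^Ts<0$. Then $g\notin E$ and $|g^Ts|\le(1+\sqrt\kappa\rho_j)\delta$. Put $E':=E+\mathbb Rg$ and $\sigma':=\operatorname{dist}(g,E)$. A vector $e'=e+tg\in E'$ has $|t|\sigma'\le\|e'\|$, so strong convexity gives
$$f(\hat v+e')\ge f(\hat v)+t\,g^Ts+\frac\mu2\|e'\|^2\ge f(\hat v)-\frac{(1+\sqrt\kappa\rho_j)^2\delta^2}{2\mu\sigma'^2}.$$
We also have
$$\rho_j^2+(1+\sqrt\kappa\rho_j)^2/\sigma'^2\le\rho_{j+1}^2.$$
For $j=0$ this holds because $\sigma'=1$. For $j\ge1$ the left-hand side is at most $\rho_j^2+4\kappa\rho_j^2/\sigma^2\le 5\kappa\rho_j^2/\sigma^2$. Consequently $E'$ attains the maximum in (3) too, contrary to the choice of $E$. □

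Let $G_\nu$ be the finite set of unit vectors in $\mathbb R^{n_\nu}$ that are orthogonal to $n_\nu-1$ linearly independent rows of $\binom{A_\nu}{I}$, and let
$$\rho:=\max_\nu\big(\sqrt{5\kappa}/\sigma(G_\nu)\big)^{n_\nu-1}.$$

**Theorem 3.3** *Suppose that Assumption 3.1 holds with $\rho\gamma<1$. Let $c^0\in X$ and*
$$r_0:=\frac{2\max_\nu\|\nabla_{x^\nu}\theta_\nu(c^0)\|}{\mu(1-\rho\gamma)}.$$
*Then one can construct points $c^k$ with $\|c^k-x^*\|_{\max}\le(\rho\gamma)^kr_0$ for a solution $x^*$. Iteration $k$ solves $N$ convex programs, and the only new cost data it uses are the functions $\theta_\nu(\cdot,c^{k,-\nu})$.*

*Proof* Put $r_k:=(\rho\gamma)^kr_0$ and $f_{k\nu}:=\theta_\nu(\cdot,c^{k,-\nu})$. Let $\tilde f_{k\nu}$ be the function (3) for $f_{k\nu}$, $G_\nu$ and $\delta:=\gamma\mu r_k$.

Step 1: We show that
$$\tilde f_{k\nu}(y_0^\nu(x))\le\tilde f_{k\nu}(x^\nu)\quad\text{if }x\in X\text{ and }\|x-c^k\|_{\max}\le r_k.\tag{4}$$
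Let $v:=y_0^\nu(x)$. Intersect the cone of feasible directions of $X_\nu(x^{-\nu})$ at $v$ with a closed orthant containing $x^\nu-v$. The result is a pointed polyhedral cone whose extreme rays are spanned by elements of $G_\nu$. Thus $x^\nu-v$ is a nonnegative combination of feasible directions $g\in G_\nu$.

The optimality of $v$ and Assumption 3.1(c) give $g^T\nabla f_{k\nu}(v)\ge-\delta$ for each of them. The subgradient from Lemma 3.2(b) therefore satisfies $s^T(x^\nu-v)\ge0$, and (4) follows.

Step 2: We construct a first invariant set. Let
$$K_0:=\{x\in X\mid\tilde f_{0\nu}(x^\nu)\le\tilde f_{0\nu}(c^{0,\nu})\text{ for all }\nu\}.$$
For $x\in K_0$, put $\ell:=\|x^\nu-c^{0,\nu}\|$ and $\zeta:=\|\nabla f_{0\nu}(c^{0,\nu})\|$. Strong convexity and Lemma 3.2(a) give $\frac\mu2\ell^2-\zeta\ell\le\frac\mu2(\rho\gamma r_0)^2$. Hence $\ell\le2\zeta/\mu+\rho\gamma r_0\le r_0$. By (4), $K_0$ is invariant.

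Step 3: Suppose that $K_k$ is invariant and that $\|x-c^k\|_{\max}\le r_k$ on it. Start with $K:=K_k$. For $\nu=1,\dots,N$ in turn, let $c^{k+1,\nu}$ minimize $f_{k\nu}$ over $\{x^\nu\mid x\in K\}$, and add the constraint $\tilde f_{k\nu}(x^\nu)\le\tilde f_{k\nu}(c^{k+1,\nu})$ to $K$. The new set is nonempty, and it is invariant by (4). Its points satisfy
$$\frac\mu2\|x^\nu-c^{k+1,\nu}\|^2\le f_{k\nu}(x^\nu)-f_{k\nu}(c^{k+1,\nu})\le\frac{\rho^2\delta^2}{2\mu}=\frac\mu2r_{k+1}^2.$$
After $N$ cuts we obtain $K_{k+1}$. Lemma 2.2 completes the proof. □

The constant $\rho$ involves each block $A_\nu$ separately. If $n_\nu\le p$ and the entries of all blocks are integers of absolute value at most $\Delta$, only finitely many sets $G_\nu$ can occur. Then $\rho$ is bounded in terms of $p$, $\Delta$ and $\kappa$, whatever the numbers of players and constraints.

## 4 Lower bounds for normalized equilibria

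Here we show that Corollary 2.6 depends on admitting solutions that are not normalized. Both of our lower bounds start from the following known result. We call $w$ an *$\varepsilon$-fixed point* of $\varphi$ if $\|\varphi(w)-w\|_\infty\le\varepsilon$.

**Theorem 4.1** *There are constants $L_0$ and $\varepsilon_0$, with $L_0$ and $1/\varepsilon_0$ positive integers, for which the following holds. Consider the problem of finding an $\varepsilon_0$-fixed point of a mapping $\varphi:[0,1]^d\to[0,1]^d$ that is $L_0$-Lipschitz in $\|\cdot\|_\infty$.*

(a) *It is PPAD-hard, even if each component of $\varphi$ has the form $\min\{1,w_j+w_k\}$ or $1-w_j$.*

(b) *It requires $2^{\Omega(d)}$ evaluations if $\varphi$ is a black box, also for randomized algorithms with success probability $1/2$.*

Part (a) is proved in [10], building on [19]. Part (b) is proved in [1], building on [14]. In our query bounds, $X$ is known and only evaluations of $T$ are counted.

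**Theorem 4.2** *Fix rational $\gamma\in(0,1)$ and $\beta\in[0,1)$. Consider distance games satisfying Assumption 1.1 with $n_\nu=1$ and a rational polytope $X$. It is PPAD-hard to find a point within $\|\cdot\|_\infty$-distance $\varepsilon_0/(2L_0+2)$ of an $\omega$-normalized equilibrium, even if the algorithm may choose any weights with $\max\omega/\min\omega\le N^\beta$. This task requires $2^{\Omega(N^{1-\beta})}$ evaluations of $T$ in the worst case.*

*Proof* Let $\varphi$ be as in Theorem 4.1, and put $\eta:=\gamma/L_0$. The players control variables $w_i$ and $p_{ij}$, where $1\le i\le d$ and $1\le j\le M$. Thus $N=d(M+1)$. We choose $M=O(d^{\beta/(1-\beta)})$ such that $N^\beta\le\eta^2\varepsilon_0M/2$. Let
$$X:=\{(w,p)\mid0\le w_i\le1,\ 0\le p_{ij}\le\eta w_i\}.$$
The component of $T$ is $0$ for $w_i$ and $\eta\varphi_i(P_{[0,1]^d}[w])$ for $p_{ij}$. This mapping is $\gamma$-Lipschitz.

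Let $(w,p)$ be $\omega$-normalized. It is a solution, so $p_{ij}=\eta\min\{\varphi_i(w),w_i\}$. If $w_i>\varphi_i(w)$, the owner of $w_i$ could profitably decrease it. Hence $w_i\le\varphi_i(w)$ and $p_{ij}=\eta w_i$.

If $w_i<\varphi_i(w)$, it is feasible to increase $w_i$ at unit speed and all $p_{ij}$ at speed $\eta$. Inequality (1) then gives
$$\omega_iw_i\ge\eta^2\big(\varphi_i(w)-w_i\big)\sum_{j=1}^M\omega_{ij}.$$
Thus $0\le\varphi_i(w)-w_i\le N^\beta/(\eta^2M)\le\varepsilon_0/2$ for all $i$.

Any point within the stated distance of $w$ therefore becomes an $\varepsilon_0$-fixed point after projection onto the cube. An evaluation of $T$ needs one evaluation of $\varphi$, and $d=\Omega(N^{1-\beta})$. The assertions follow from Theorem 4.1. □

## 5 Lower bounds for two variables per player

The game of Sect. 4 has easy solutions, for instance $x=0$. To exclude them, we need constraints that amplify a weak influence for every possible distribution of the multipliers. We use one variable of each player to reveal the player's multiplier, and send the signal through a few players whose multipliers are almost maximal.

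This selection must depend continuously on the multipliers. The next lemma provides one that can fail only by exhibiting an approximate fixed point. The idea of hiding the failure of such a selection in a hard instance is inspired by the approximate Sperner problem of [11]. All Lipschitz constants in this section refer to $\|\cdot\|_\infty$ unless stated otherwise.

**Lemma 5.1** *There is a positive integer $C_1$ such that, for every $\varphi$ as in Theorem 4.1 and every $M>d$, there is a $C_1^M$-Lipschitz mapping $S:[0,1]^M\to[0,1]^M$ with the following properties:*

(a) *$\operatorname{supp}S(u)\subseteq\operatorname{supp}u$ and $|\operatorname{supp}S(u)|\le d$.*

(b) *$S(u)$ is computed with at most $M$ evaluations of $\varphi$, and in polynomial time for rational $u$ in the case of Theorem 4.1(a).*

(c) *If $\max u=1$, then $\max S(u)=1$ or one of these evaluations takes place at an $\varepsilon_0$-fixed point.*

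*Proof* Step 1: We first define a mapping $R$ of $[0,1]^{d+1}$ into itself. For $u$ in this cube, put
$$m:=\min u,\qquad z:=(u_i-u_{d+1})_{i\le d},\qquad w:=P_{[0,1]^d}[2z],$$
$$v_i:=u_i-\min\{2m,\tfrac12\varphi_i(w)\}\ \ (i\le d),\qquad v_{d+1}:=u_{d+1},$$
$$\pi_i:=v_i-\min v,\qquad R_i(u):=\min\Big\{1,\ \pi_i+\frac4{\varepsilon_0}\min\{\pi_i,m\}\Big\}.$$
The Lipschitz constant of $R$ is bounded by an integer $C_0\ge1$ that depends only on $L_0$ and $\varepsilon_0$. The vector $R(u)$ always has a zero entry, and $R(u)=u$ if $u$ has a zero entry.

Suppose that $\max u=1$. If $m\le\frac14$, then $\max\pi\ge1-3m\ge m$, and hence $\max R(u)=1$. If $m>\frac14$, then $v_i-v_{d+1}=z_i-\frac12\varphi_i(w)$ for $i\le d$. In this case $\max R(u)<1$ implies $\max\pi<\varepsilon_0/4$, and therefore
$$\|w-\varphi(w)\|_\infty\le\|2z-\varphi(w)\|_\infty\le2\max\pi<\varepsilon_0.$$

Step 2: We obtain $S$ by performing the following operation for $j=d+1,\dots,M$. Before operation $j$, at most $d$ of the first $j-1$ entries are nonzero. Choose a set $I\subseteq\{1,\dots,j-1\}$ of $d$ indices containing their positions. Apply $R$ to the entries indexed by $I\cup\{j\}$, taken in increasing order.

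If there are several choices of $I$, each includes a zero entry and the vector is unchanged. So the operation is well defined. It does not enlarge the support, and it leaves at most $d$ nonzero entries among the first $j$. This proves (a). Part (c) follows from Step 1.

Part (b) holds because each operation evaluates $\varphi$ once and otherwise uses only sums, minima, maxima and multiplications by fixed rational constants.

Step 3: Let $u,u'$ be two inputs of operation $j$. Obtain $u''$ from $u$ by setting to zero those of the first $j-1$ entries that vanish in $u'$. Both $\|u-u''\|_\infty$ and $\|u'-u''\|_\infty$ are at most $\|u-u'\|_\infty$. Each of the pairs $u,u''$ and $u',u''$ admits a common set $I$. The operation is therefore $2C_0$-Lipschitz, and we take $C_1:=2C_0$. □

**Theorem 5.2** *Fix a rational $\gamma\in(0,1)$. Consider solvable distance games satisfying Assumption 1.1 in which $n_\nu=2$ for all $\nu$ and $X$ is given by convex quadratic inequalities with rational coefficients of length polynomial in $N$. It is PPAD-hard to find a point within $\|\cdot\|_{\max}$-distance $1/N$ of the solution set. This task requires $2^{\Omega(N^{1/5})}$ evaluations of $T$ in the worst case. Both statements hold even if a unit ball contained in $X$ is given and each player occurs in at most one constraint.*

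*Proof* We divide the proof into four steps.

Step 1: Here we define the game. Let $\varphi$ be as in Theorem 4.1, and put $\Gamma:=128/\varepsilon_0$. Let $M$ be the smallest power of $4$ with
$$\sqrt M\ge3(L_0+1)\Gamma d^2/\gamma^2,\tag{5}$$
and let $B:=68M^2C_1^M$. Let $W$ be Sylvester's Hadamard matrix of order $M$ divided by $\sqrt M$. It is symmetric and orthogonal, with entries $\pm1/\sqrt M$. Thus $H:=\frac12(I-W)$ is an orthogonal projector, and $HW=-H$.

There are $d$ groups of $M$ *main players*. Player $j$ of group $i$ controls $(s_j^i,y_j^i)$, and group $i$ shares the constraint
$$B+\frac M{2B}(y^i)^THy^i\le\sum_{j=1}^Ms_j^i.\tag{6}$$
We define the following functions of $(s,y)$:
$$u_j^i:=P_{[0,1]}\Big[\frac{2M}B\big(9s_j^i-8\max s^i\big)\Big],\qquad\chi^i:=S(u^i),$$
$$w_i:=P_{[0,1]}\Big[\Gamma\sum_{j=1}^M\chi_j^i\,P_{[-2d,2d]}[y_j^i]\Big],\qquad\tau_i:=\varphi_i(w)-w_i,\qquad z^i:=\tau_iW\chi^i.$$

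Since $T_\nu$ must not depend on $x^\nu$, each main player has an unconstrained *copy player*, who controls $(\hat s_j^i,\hat y_j^i)$. The component of $T$ is
$$\gamma\,(s_j^i,y_j^i)\ \text{ for the copy player},\qquad\big(0,\ z_j^i(\hat s/\gamma,\hat y/\gamma)\big)\ \text{ for the main player}.$$
There are $N=2dM=O(d^5)$ players. The set $X$ contains the unit ball around the point with all $s_j^i=B$ and all other variables zero.

Step 2: Here we verify the hypotheses. The mapping $u^i$ is $34M/B$-Lipschitz, so $\chi^i$ is $1/(2M)$-Lipschitz. Since $\|\chi^i\|_1\le d$, the function $w_i$ has Lipschitz constant at most
$$\Gamma\Big(d+2d\cdot M\cdot\frac1{2M}\Big)=2\Gamma d.$$
We also have $|\tau_i|\le1$ and $\|W\chi^i\|_\infty\le d/\sqrt M$. By (5), the Lipschitz constant of $z^i$ is at most
$$\frac{2(L_0+1)\Gamma d^2+\frac12}{\sqrt M}\le\gamma^2.$$
Hence $T$ is $\gamma$-Lipschitz in $\|\cdot\|_{\max}$.

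The mapping that sends $(s,y)$ to the projection of $(0,z(s,y))$ onto the set defined by (6) is continuous and has bounded range. By Brouwer's theorem it has a fixed point. Together with $(\hat s,\hat y)=\gamma(s,y)$, this point is a normalized equilibrium. So the game is solvable.

Step 3: Here we show that, at every solution and for every group $i$,
$$w_i=P_{[0,1]}[\Gamma h_i\tau_i]\quad\text{for some }h_i\ge\tfrac1{16}\|\chi^i\|^2.\tag{7}$$
We drop the index $i$. At a solution, $(\hat s,\hat y)=\gamma(s,y)$. Each main player can satisfy (6) strictly by increasing $s_j$, so the KKT conditions hold. The condition for $s_j$ says that the player's multiplier equals $s_j$. In particular, $s\ge0$. With $\Lambda:=\frac MB\operatorname{diag}(s)$, the conditions for $y$ read
$$(I+\Lambda H)y=\tau W\chi.\tag{8}$$

Let $\bar\lambda$ be the largest entry of $\Lambda$. Constraint (6) gives $\bar\lambda\ge1$. By Lemma 5.1(a) and the definition of $u$, we have $\Lambda_{jj}>\frac89\bar\lambda$ on $\operatorname{supp}\chi$. We can therefore write $\chi=\Lambda^{1/2}a$ with $\operatorname{supp}a=\operatorname{supp}\chi$, and
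$$\bar\lambda\|a\|^2\le\tfrac98\|\chi\|^2,\qquad\|\Lambda a-\bar\lambda a\|\le\tfrac19\bar\lambda\|a\|.\tag{9}$$
Put $C:=\Lambda^{1/2}H\Lambda^{1/2}$ and $Q:=C(I+C)^{-1}$. From $0\preceq C\preceq\bar\lambda I$ we get
$$\frac{C}{1+\bar\lambda}\preceq Q\preceq I.\tag{10}$$

The matrix in (8) is nonsingular because its determinant equals $\det(I+C)$. Furthermore,
$$(I+\Lambda H)W\chi=W\chi-\Lambda H\chi,\qquad(I+\Lambda H)\Lambda^{1/2}Qa=\Lambda^{1/2}Ca=\Lambda H\chi.$$
It follows that
$$y=\tau\big(W\chi+\Lambda^{1/2}Qa\big).$$
By (5), $d/\sqrt M\le\frac1{12}$. Together with (9) and (10), this gives $\|y\|_\infty\le\frac1{12}+\sqrt{9d/8}\le2d$. Thus the projections onto $[-2d,2d]$ have no effect, and the equation in (7) holds with
$$h:=\chi^TW\chi+(\Lambda a)^TQa.$$
Using (9), (10) and $\bar\lambda\ge1$, we obtain
$$(\Lambda a)^TQa\ge\bar\lambda\,a^TQa-\frac{\bar\lambda}9\|a\|^2\ge\frac12\chi^TH\chi-\frac18\|\chi\|^2=\frac18\|\chi\|^2-\frac14\chi^TW\chi.$$
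Finally, $\chi$ has at most $d$ nonzero entries, so
$$|\chi^TW\chi|\le\frac{\|\chi\|_1^2}{\sqrt M}\le\frac{d}{\sqrt M}\|\chi\|^2\le\frac1{12}\|\chi\|^2.$$
Hence $h\ge\big(\frac18-\frac34\cdot\frac1{12}\big)\|\chi\|^2=\frac1{16}\|\chi\|^2$, which proves (7).

Step 4: Here we recover an approximate fixed point. Let $\tilde x$ be within distance $1/N$ of a solution $x$, and mark quantities evaluated at $\tilde x$ by a tilde. Since $\max s^i\ge B/M$, we have $\max\tilde s^i\ge B/(2M)$ and hence $\max\tilde u^i=1$.

Compute $S(\tilde u^i)$ for all groups. If an $\varepsilon_0$-fixed point appears during this computation, we are done. Otherwise, Lemma 5.1(c) gives $\max\tilde\chi^i=1$ for all $i$. By Step 2, $\|\chi^i\|\ge\frac12$, so $\Gamma h_i\ge2/\varepsilon_0$ in (7).

If $\tau_i<0$, then (7) gives $w_i=0$ and thus $\tau_i=\varphi_i(w)\ge0$, a contradiction. If $\tau_i\ge\varepsilon_0/2$, then $w_i=1$ and thus $\tau_i\le0$, again a contradiction. Therefore $\|\varphi(w)-w\|_\infty<\varepsilon_0/2$. Step 2 and (5) now yield
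$$\|\varphi(\tilde w)-\tilde w\|_\infty\le\frac{\varepsilon_0}2+\frac{2(L_0+1)\Gamma d}N\le\varepsilon_0.$$

In the case of Theorem 4.1(a), the game can be constructed, $T$ can be evaluated and $\tilde w$ can be computed in polynomial time. This proves PPAD-hardness. In the black box case, each evaluation of $T$ and the final recovery use $O(dM)$ evaluations of $\varphi$. Theorem 4.1(b) and $d=\Omega(N^{1/5})$ give the query bound. □

The games used for PPAD-hardness satisfy every hypothesis of Corollary 2.6 except $n_\nu=1$. The query bound shows in addition that no positive threshold for $\gamma$ can make Theorem 3.3 valid for all convex sets and all $N$, even with two variables per player.

## 6 Final remarks

With one variable per player, the contraction principle for Nash games survives arbitrary shared convex constraints, with the same modulus. This requires the full solution set studied in [7], since the normalized equilibria of these games are intractable. With two variables per player, even arbitrarily weak coupling of the costs leaves the problem PPAD-hard.

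Our methods return one solution, and they do not settle the question from [7] about stationary points of the merit functions. The costs in the lower bounds are only locally Lipschitz in the rivals' variables. Theorem 5.2 also uses an exponentially large constant $B$, so it concerns high relative accuracy. Whether it remains true for inverse polynomial relative accuracy, or for linear constraints with a bounded number of variables per player, is left open.
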